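# The Critical Communication Rate for Quickest Change Detection with Adaptive Censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider quickest change detection with memoryless sensors whose no-send sets are adapted by a fusion center through feedback. Every positive pre-change communication rate is known to allow first-order optimal detection. We ask at which rates censoring costs nothing at all, and how the cost begins. For one sensor whose log-likelihood ratio has a positive log-concave density, there is a critical rate $\epsilon_c<1$, given by Spitzer's formula. At or above this rate, the Lorden delay of the uncensored CuSum algorithm is attained exactly. Below it, every algorithm has an excess delay that does not vanish as false alarms become rare. At rate $\epsilon_c-\delta$, the least limiting excess is $K\delta^3(1+o(1))$ with an explicit $K$, and a CuSum algorithm with a dead zone attains it. For two or more Gaussian sensors the critical rate is one. The least excess at rate $1-\delta$ is then $\delta^{\alpha+o(1)}$, where $\alpha=\max\{3,I/(I-I_{\max})\}$, $I$ is the total Kullback–Leibler divergence and $I_{\max}$ is that of the strongest sensor.

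## I. Introduction

*Background and Motivations:* In quickest change detection, a decision maker must raise an alarm soon after the distribution of a data stream changes, while keeping false alarms rare. With full access to the data, Page's cumulative sum (CuSum) algorithm [2] exactly minimizes Lorden's delay [3] for a given average run length to false alarm (ARLFA) [4].

In a wireless network, full access is expensive. Ren, Johansson, Shi and Shi [1] studied memoryless sensors that censor their observations [5], with censoring rules fed back by the fusion center. For every positive communication rate, their CuSum-AC algorithm matches the CuSum delay up to a factor $1+o(1)$.

A first-order statement cannot distinguish one positive rate from another, and the simulations in [1] show an additive gap that depends on the rate. This paper asks whether such a gap is necessary. *How much communication can be saved at no cost, and how fast does the cost grow beyond that point?*

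The question is particular to memoryless sensors with feedback. A single sensor with memory can run the CuSum algorithm itself and transmit once. A fixed censoring rule that discards any Kullback–Leibler (K–L) information loses already at first order [6].

*Related Literature and Contributions:* First-order optimality is known for several forms of constrained or controlled observation [7]–[10]. Fellouris and Moustakides [11] obtained a bounded excess delay using sensors with memory. Cao [12] recently proved an additive lower bound for risk monitoring as the sampling rate vanishes. These results do not decide whether the excess at a fixed rate can be zero.

The closest work on lossless saving is that of Chen, Blum and Sadler [13]. Their sensors transmit in order of informativeness within each slot, and are halted once the CuSum statistic is certain to reset. Our lossless scheme uses the same observation about resets, in the one-round model of [1]. The main work here lies in the converses, which cover all adaptive censoring policies and stopping rules. To our knowledge, the following results are new.

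1. For one sensor, we find the critical rate (Theorem 1). At or above it we obtain a strictly optimal algorithm. With the rate measured as in Section II, this answers a question in the conclusion of [1] in that range.
2. Below the critical rate, we prove a cubic law with a sharp constant (Theorem 2).
3. For Gaussian networks, we show that no saving is free and find the exponent of the loss (Theorem 3). It exceeds three exactly when one sensor carries more than two thirds of the information.

The converses extend the optimality argument of Moustakides [4] by tracking the loss caused by each censoring decision. We also use classical fluctuation theory [14], [15]. That merging a narrow cell costs the cube of its width is familiar from quantization [18].

*Organization:* Sections II–IV give the problem, the algorithm and the results for one sensor. Section V treats networks, Section VI evaluates the formulas and Section VII concludes. The proofs are in the appendices.

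*Notation:* We write $x\vee y=\max(x,y)$, $x\wedge y=\min(x,y)$, $x^+=x\vee0$ and $\mathbb E[X;E]=\mathbb E[X\mathbf 1_E]$. The positive constants $c$ and $C$ may change from line to line. Unless stated otherwise, they depend only on the observation model.

## II. Problem Setup

A sensor takes independent observations $X_1,X_2,\dots$, with density $f_0$ before an unknown time $\nu$ and an equivalent density $f_1$ from $\nu$ on. The corresponding measure is $\mathbb P_\nu$, and $\mathbb P_\infty$ means no change. Let

$$\ell_k=\ln\frac{f_1(X_k)}{f_0(X_k)},\qquad S_n=\ell_1+\dots+\ell_n,\qquad I=\mathbb E_1[\ell_1].$$

We write $\ell$ for a generic increment.

**Assumption 1.** Under $\mathbb P_\infty$, $\ell$ has a log-concave density $g$ that is positive on $\mathbb R$.

Gaussian mean shifts satisfy this assumption. The density of $\ell$ under $\mathbb P_1$ is $e^yg(y)$, which is also log-concave. Both densities are bounded and locally Lipschitz, and have moments of all orders.

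In slot $k$, the decision maker draws an independent random number $U_k$. It chooses a no-send set $B_k$ as a measurable function of $U_k$ and its past information. The sensor transmits $X_k$ when $\gamma_k=\mathbf 1_{\{X_k\notin B_k\}}$ equals one. Let $\mathcal F_k=\sigma(U_j,\gamma_j,\gamma_jX_j:j\le k)$.

An *algorithm* is such a policy together with an $(\mathcal F_k)$-stopping time $T\ge1$ with $\mathbb E_\infty[T]<\infty$. Its delay and communication rate are

$$d=\sup_{\nu\ge1}\operatorname{ess\,sup}\mathbb E_\nu\big[(T-\nu+1)^+\mid\mathcal F_{\nu-1}\big],\qquad r=\frac{\mathbb E_\infty\big[\sum_{k=1}^T\gamma_k\big]}{\mathbb E_\infty[T]}.$$

**Problem 1.** Minimize $d$ subject to $\mathbb E_\infty[T]\ge\zeta$ and $r\le\epsilon$.

The uncensored CuSum algorithm is

$$R_0=0,\qquad R_k=(R_{k-1}+\ell_k)^+,\qquad T(a)=\inf\{k:R_k\ge a\}.$$

We assume $\zeta>\zeta_0:=1/\mathbb P_\infty(\ell>0)$, so that $\mathbb E_\infty[T(a)]=\zeta$ for some $a=a(\zeta)>0$. It is known that $\zeta\ge e^{a(\zeta)}$ [3]. The delay $D=D(\zeta)=\mathbb E_1[T(a)]$ is the least possible without a rate constraint [4].

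Let $\Delta(\zeta,\epsilon)\ge0$ be the infimum in Problem 1 minus $D(\zeta)$, and put

$$\underline\Delta(\epsilon)=\liminf_{\zeta\to\infty}\Delta(\zeta,\epsilon),\qquad \overline\Delta(\epsilon)=\limsup_{\zeta\to\infty}\Delta(\zeta,\epsilon).$$

**Remark 1.** The ratio $r$ is the long-run pre-change rate of a system that is restarted after each false alarm. In [1] the rate is analyzed through a renewal–reward ratio, but it is defined as $\limsup_n n^{-1}\mathbb E_\infty[\sum_{k\le n}\gamma_k\mid T\ge n]$. Read literally, that definition admits no converse. One could run the uncensored CuSum algorithm with a slightly raised threshold until a very late fixed time, then stay silent and stop in each slot with probability close to one. The rate would be zero and the excess delay arbitrarily small. We therefore use $r$.

## III. CuSum-DZ Algorithm

The CuSum algorithm with a dead zone (CuSum-DZ) has parameters $0\le h<a$. Starting from $s_0=0$, it uses

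$$\gamma_k=\mathbf 1_{\{\ell_k>h-s_{k-1}\}},\qquad s_k=\gamma_k(s_{k-1}+\ell_k),\qquad T_h(a)=\inf\{k:s_k\ge a\}.$$

The decision maker feeds back the threshold $h-s_{k-1}$, and silence resets the statistic. If $h=0$, then $s_k=R_k$ on every sample path. If $h>0$, values in $(0,h]$ are also replaced by zero. Unlike the sets used in [1], the no-send set is not chosen to maximize the post-censoring K–L divergence.

## IV. Performance Analysis

### A. Supporting Definitions

Define $N_h=\inf\{n\ge1:S_n\le h\}$ and $\tau_+=\inf\{n\ge1:S_n>0\}$. By duality and Spitzer's formula [14], [15, Ch. XII],

$$q_\infty:=\mathbb P_\infty(\tau_+=\infty)=\frac1{\mathbb E_\infty[N_0]}=\exp\Big(-\sum_{n\ge1}\frac{\mathbb P_\infty(S_n>0)}n\Big)\in(0,1).$$

Also $q_1:=\mathbb P_1(N_0=\infty)>0$. For $i\in\{1,\infty\}$, let $F_i(h)=\mathbb P_i(\tau_+<\infty,\ S_{\tau_+}\le h)$. A change of measure gives $dF_1(y)=e^y\,dF_\infty(y)$.

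With $g_n$ the density of $S_n$ under $\mathbb P_\infty$, put

$$\epsilon_c=1-q_\infty,\qquad \sigma=\sum_{n\ge1}\frac{g_n(0)}n,\qquad K=\frac1{6Iq_\infty^3\sigma^2}.\tag{1}$$

For the converses, fix $\zeta$ and let $a=a(\zeta)$ and $A=e^a$. For $0\le x<A$, let $w(x)$ be the $\mathbb P_1$-mean of $T(a)$ when $R_0=\ln(x\vee1)$. For $x\ge A$, let $w(x)=0$. The function $w$ is nonincreasing and equals $D$ on $[0,1]$. Hence

$$V(x)=\int_x^\infty w(u)\,du$$

is bounded and convex.

To an arbitrary algorithm we attach $Z_0=0$ and

$$Y_k=(Z_{k-1}\vee1)e^{\ell_k},\qquad Z_k=\mathbb E_\infty[Y_k\mid\mathcal F_k],\qquad W_k=\ln(Z_k\vee1).$$

Thus $W_k$ is the CuSum statistic of the received data, whether or not the algorithm uses it. The loss from one censoring decision is

$$G_k=\mathbb E_\infty\big[V(Y_{k+1})-V(Z_{k+1})\mid\mathcal F_k,U_{k+1}\big],$$

which is nonnegative by Jensen's inequality. Finally, the time average of a random sequence $(x_k)$ is

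$$\langle x\rangle=\frac{\mathbb E_\infty\big[\sum_{k=0}^{T-1}x_k\big]}{\mathbb E_\infty[T]}.$$

### B. Critical Rate and Cubic Law

We first give the performance of the proposed algorithm.

**Lemma 1.** *The CuSum-DZ algorithm has $d=\mathbb E_1[T_h(a)]$, and for every $a>h$,*

$$r\le1-\frac{q_\infty}{1-F_\infty(h)}.$$

*If $h$ is fixed and the threshold is chosen to give ARLFA $\zeta$, then as $\zeta\to\infty$,*

$$d-D(\zeta)\to\Gamma(h):=\frac1I\left[\ln\frac{1-F_1(h)}{1-F_\infty(h)}+\frac{\int_0^hy\,dF_1(y)}{1-F_1(h)}\right].$$

*Moreover $0<\sigma<\infty$, and as $h\downarrow0$, $F_\infty(h)\sim\sigma h$ and $\Gamma(h)\sim\sigma h^3/(6I)$.*

The next lemma applies to every algorithm.

**Lemma 2.** *If $\mathbb E_\infty[T]\ge\zeta$ and $d<\infty$, then $\langle e^W\rangle\le d$ and*

$$(d-D)\,\big\langle(1-Z)^+\big\rangle\ \ge\ \langle G\rangle+\big\langle(Z-A)^+\big\rangle.\tag{2}$$

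Since $0<\langle(1-Z)^+\rangle\le1$, the excess delay is at least the right side of (2). We can now state the results for one sensor.

**Theorem 1.** *Let Assumption 1 hold.*

1. *If $\epsilon\ge\epsilon_c$, then $\Delta(\zeta,\epsilon)=0$ for every $\zeta>\zeta_0$, and CuSum-DZ with $h=0$ and $a=a(\zeta)$ is strictly optimal for Problem 1.*
2. *If $0<\epsilon<\epsilon_c$, then $\underline\Delta(\epsilon)>0$.*

**Theorem 2.** *Under Assumption 1,*

$$\lim_{\delta\downarrow0}\frac{\underline\Delta(\epsilon_c-\delta)}{\delta^3}=\lim_{\delta\downarrow0}\frac{\overline\Delta(\epsilon_c-\delta)}{\delta^3}=K.$$

*The constant is attained by CuSum-DZ with $h$ determined by $F_\infty(h)=\delta/(q_\infty+\delta)$.*

**Remark 2.** The function $V$ is linear on $[0,1]$, so merging the outcomes that cause a reset is free. It has curvature but no kink at $1$. Extending the no-send set by $h$ therefore affects a probability of order $h$, at a loss of order $h^2$ per outcome.

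**Remark 3.** Finitely many censoring levels suffice for a lossless saving. Let $p(s)=\mathbb P_\infty(\ell\le-s)$, and choose $0=b_1<\dots<b_{N-1}$ with $p(b_j)=p(0)(N-j)/(N-1)$. Use the no-send set $\{\ell\le-b_j\}$ for the smallest $b_j\ge R_{k-1}$, and send everything if there is none. Silence still implies a reset, and its probability falls by at most $1/(N-1)$. Thus $N$ levels reproduce the CuSum algorithm at rate at most $\epsilon_c+1/(N-1)$.

## V. Extension to Sensor Networks

### A. Problem Formulation

There are now $M\ge2$ independent sensors. At time $\nu$, the observations of sensor $m$ change from $\mathcal N(0,1)$ to $\mathcal N(\mu_m,1)$, where $\mu_m\ne0$. Put $I_m=\mu_m^2/2$ and $I=\sum_mI_m$, and label the sensors so that $I_1=I_{\max}$.

In each slot the fusion center chooses one no-send set per sensor, and the sensors act simultaneously. The rate is

$$r=\frac{\mathbb E_\infty\big[\sum_{k\le T}\sum_m\gamma_{m,k}\big]}{M\,\mathbb E_\infty[T]}.$$

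All other definitions are unchanged, with $\ell_k$ the sum of the local log-likelihood ratios. This sum satisfies Assumption 1.

### B. The Cost of Censoring with Multiple Sensors

We use an algorithm with two levels. The fusion center runs the CuSum recursion on the log-likelihood ratio of what it receives, including silence. When the statistic is zero, sensor 1 is silent if its log-likelihood ratio lies in a set $Q$. All other observations are sent. We take $Q=[0,t]$ with $t$ small if $I_{\max}<2I/3$, and $Q=(-\infty,-z]$ with $z$ large otherwise.

**Theorem 3.** *Let*

$$\alpha=\max\Big\{3,\ \frac I{I-I_{\max}}\Big\}.$$

*For every $\zeta$ with $a(\zeta)\ge1$ and every $0<\delta<1$,*

$$\Delta(\zeta,1-\delta)\ge\begin{cases}c\,\delta^3,&I_{\max}<2I/3,\\[2pt] c\,\delta^\alpha e^{-C\sqrt{\ln(1/\delta)}},&I_{\max}\ge2I/3.\end{cases}$$

*For all sufficiently small $\delta$, the two-level algorithm gives $\overline\Delta(1-\delta)\le C\delta^\alpha$. In particular, the critical rate is one, and both $\underline\Delta(1-\delta)$ and $\overline\Delta(1-\delta)$ equal $\delta^{\alpha+o(1)}$ as $\delta\downarrow0$.*

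**Remark 4.** In this network no sensor can be sure of a reset, because the others may outweigh it. Hiding a narrow interval of probability $\delta$ costs order $\delta^3$. Hiding a lower tail of sensor 1 with probability $\delta$ matters only if the others compensate, which has probability about $\delta^{I_1/(I-I_1)}$. Theorem 3 says that no policy improves on the better of these two exponents.

## VI. Numerical Examples

The values below are evaluations of the formulas, not simulations.

*Example 1.* For one sensor and a change from $\mathcal N(0,1)$ to $\mathcal N(\mu,1)$ with $\mu>0$, (1) becomes

$$\epsilon_c=1-\exp\Big(-\sum_{n\ge1}\frac{\Phi(-\mu\sqrt n/2)}n\Big),\qquad K=\frac{2\pi}{3(1-\epsilon_c)^3}\Big(\sum_{n\ge1}\frac{e^{-n\mu^2/8}}{n^{3/2}}\Big)^{-2},$$

where $\Phi$ is the standard normal distribution function.

| $\mu$ | 0.5 | 1 | 2 | 3 |
|---|---|---|---|---|
| $\epsilon_c$ | 0.694 | 0.471 | 0.199 | 0.074 |
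| $K$ | 17.8 | 6.0 | 6.2 | 19.3 |

For a shift of one standard deviation, more than half of the transmissions can be dropped without changing any alarm time.

*Example 2.* The three identical sensors simulated in [1] have $\alpha=3$. Two sensors have $\alpha=\max\{3,1+\mu_1^2/\mu_2^2\}$. The exponent stays at three until $|\mu_1/\mu_2|=\sqrt2$, and equals five when $|\mu_1/\mu_2|=2$.

## VII. Conclusion and Future Work

For one memoryless sensor, adaptive censoring is free down to an explicit critical rate, and below that rate the excess delay begins cubically. For a Gaussian network it is never free, and the exponent of the loss depends on the share of information held by the strongest sensor.

We have not determined the one-sensor excess far below $\epsilon_c$, or the exact lossless rate at a fixed finite ARLFA. For networks, the leading constant remains open, as does the subpolynomial factor when $I_{\max}\ge2I/3$.

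## Appendix A: Proof of Lemma 1

For $b>0$, let $\tau(b)=\inf\{n\ge1:S_n\ge b\}$ and $\chi_b=S_{\tau(b)}-b$. We use two classical facts for a nonlattice walk with positive drift and finite third moment. The overshoot $\chi_b$ converges in law to a limit $\chi$ [16], and its second moment is bounded in $b$ [17]. Wald's identity then gives

$$\mathbb E_1[\tau(b)]=\frac{b+\mathbb E_1[\chi_b]}I\le C(1+b).$$

Let $E$ be any event determined by the walk, let $u>0$, and let $\varphi(x)$ be $x$ or $e^{-x}$. As $b\to\infty$,

$$\mathbb E_1[\varphi(\chi_b);E]\to\mathbb P_1(E)\,\mathbb E[\varphi(\chi)],\qquad \mathbb E_1[\tau(b+u)-\tau(b);E]\to\mathbb P_1(E)\,\frac uI.\tag{3}$$

If $E$ depends on finitely many steps, this follows by conditioning on those steps. General $E$ follows by approximation and uniform integrability. For the second limit, note that $\tau(b+u)-\tau(b)$ is stochastically at most $\tau(u)$.

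*Step 1: delay and rate.* The update of $s_k$ is nondecreasing in $s_{k-1}$. So zero is the worst state and $d=\mathbb E_1[T_h(a)]$. The algorithm consists of independent cycles with length distributed as $\eta=N_h\wedge\tau(a)$. Hence

$$\mathbb E_i[T_h(a)]=\mathbb E_i[\eta]/P_i,\qquad P_i=\mathbb P_i(\tau(a)<N_h),\quad i\in\{1,\infty\}.$$

The last cycle has no silent slot and every other cycle has exactly one, so $1-r=(1-P_\infty)/\mathbb E_\infty[\eta]$. The strong Markov property and monotonicity give $\mathbb E_\infty[N_h]\ge\mathbb E_\infty[\eta]+P_\infty\mathbb E_\infty[N_h]$. Therefore

$$1-r\ge1/\mathbb E_\infty[N_h].\tag{4}$$

*Step 2: large thresholds.* Let $v(h)=\mathbb E_1[S_{N_h};N_h<\infty]$. It equals $\mathbb E_\infty[S_{N_h}e^{S_{N_h}}]$ and so is finite. We have $e^aP_\infty=\mathbb E_1[e^{-\chi_a};\tau(a)<N_h]$ and $I\,\mathbb E_1[\eta]=\mathbb E_1[S_\eta]$. As $a\to\infty$, the events $\{\tau(a)<N_h\}$ decrease $\mathbb P_1$-a.s. to $\{N_h=\infty\}$. By (3),

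$$\begin{aligned}\ln\mathbb E_\infty[T_h(a)]&=a+\ln\frac{\mathbb E_\infty[N_h]}{\mathbb P_1(N_h=\infty)\,\mathbb E[e^{-\chi}]}+o(1),\\ I\,\mathbb E_1[T_h(a)]&=a+\mathbb E[\chi]+\frac{v(h)}{\mathbb P_1(N_h=\infty)}+o(1).\end{aligned}\tag{5}$$

Taking $h=0$ shows that $\zeta=O(e^{a(\zeta)})$ and that $D(\zeta)-I^{-1}\ln\zeta$ converges.

*Step 3: dependence on $h$.* Call $j\ge1$ a record time if $S_j<S_n$ for all $0<n<j$. Let $j'$ be the next record time, possibly infinite. Let $\Omega_j$ be the event that $j$ is a record time and $0<S_j\le h$.

Reversing the first $j$ increments preserves $S_j$ and maps $\Omega_j$, up to a null set, to $\{\tau_+=j,\ S_j\le h\}$. Thus $\sum_j\mathbb P_i(\Omega_j,\ S_j\in dy)=dF_i(y)$ on $(0,h]$.

Telescoping over the records in $(0,h]$ gives the following identities. The first is used under $\mathbb P_\infty$ and the other two under $\mathbb P_1$.

$$\begin{aligned}N_0-N_h&=\sum_j\mathbf 1_{\Omega_j}(j'-j),\\ \mathbf 1_{\{N_0=\infty\}}-\mathbf 1_{\{N_h=\infty\}}&=\sum_j\mathbf 1_{\Omega_j}\mathbf 1_{\{j'=\infty\}},\\ S_{N_h}\mathbf 1_{\{N_h<\infty\}}-S_{N_0}\mathbf 1_{\{N_0<\infty\}}&=\sum_j\mathbf 1_{\Omega_j}\big(S_j-S_{j'}\mathbf 1_{\{j'<\infty\}}\big).\end{aligned}$$

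Given the walk up to a record time $j$, the pair $(j'-j,\ S_{j'}-S_j)$ is distributed as $(N_0,S_{N_0})$. Taking expectations,

$$\begin{gathered}\mathbb E_\infty[N_h]=\frac{1-F_\infty(h)}{q_\infty},\qquad\mathbb P_1(N_h=\infty)=q_1(1-F_1(h)),\\ v(h)=v(0)(1-F_1(h))+q_1\int_0^hy\,dF_1(y).\end{gathered}$$

Substitution in (4) gives the rate bound. Substituting in (5), eliminating $a$ and subtracting the case $h=0$ gives the limit $\Gamma(h)$.

*Step 4: small $h$.* By the record representation, $F_\infty$ has density $\sum_{j\ge0}\mathbb E_\infty[g(y-S_j);N_y>j]$ at $y>0$. As $y\downarrow0$, dominated convergence gives the finite positive limit

$$\sum_{j\ge0}\mathbb E_\infty[g(-S_j);N_0>j]=\sigma.\tag{6}$$

To see the equality, consider the term $j=n-1$. It integrates $g(x_1)\cdots g(x_n)$ over those points of $\{x_1+\dots+x_n=0\}$ whose proper partial sums are positive. Almost every point of this hyperplane has exactly one such cyclic shift, so the term equals $g_n(0)/n$.

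Hence $F_\infty(h)\sim\sigma h$ and $F_1(h)-F_\infty(h)=\int_0^h(e^y-1)\,dF_\infty(y)=O(h^2)$. Expanding the logarithm,

$$I\,\Gamma(h)=\frac{\int_0^h(ye^y-e^y+1)\,dF_\infty(y)}{1-F_1(h)}+O(h^4)\sim\frac{\sigma h^3}6.\qquad\blacksquare$$

## Appendix B: Proof of Lemma 2

This proof holds for any number of sensors.

*Step 1.* We follow [4]. The conditional likelihood ratio of the data received in slot $k$ is $L_k=\mathbb E_\infty[e^{\ell_k}\mid\mathcal F_k]$, and $Z_k=(Z_{k-1}\vee1)L_k$. By induction,

$$Z_k\vee1=\sum_{j=0}^k(1-Z_j)^+\prod_{i=j+1}^kL_i.$$

Multiply by $\mathbf 1_{\{T>k\}}$, sum over $k$ and change measure. This gives

$$\mathbb E_\infty\Big[\sum_{k<T}(Z_k\vee1)\Big]=\sum_{j\ge0}\mathbb E_\infty\Big[(1-Z_j)^+\,\mathbb E_{j+1}\big[(T-j)^+\mid\mathcal F_j\big]\Big].$$

The inner expectation is at most $d\,\mathbf 1_{\{T>j\}}$, so

$$\langle Z\vee1\rangle\le d\,\langle(1-Z)^+\rangle.\tag{7}$$

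In particular $\langle e^W\rangle\le d$. Equality holds in (7) for the uncensored CuSum algorithm, whose conditional delay is $D$ whenever $Z_j<1$ and $T>j$.

*Step 2.* For $x\ge1$, the Lipschitz function $V(x)-\mathbb E_\infty[V(xe^\ell)]$ has derivative $-w(x)+\mathbb E_1[w(xe^\ell)]$ almost everywhere. On $(1,A)$ this equals $-1$, by the first-step equation for $w$. On $(A,\infty)$ it is nonnegative. Also $V(x)=V(1)+D(1-x)$ on $[0,1]$. Hence there is a constant $\lambda$ such that, for all $x\ge0$,

$$V(x)-\mathbb E_\infty\big[V((x\vee1)e^\ell)\big]\ge\lambda-(x\vee1)+D(1-x)^++(x-A)^+,$$

with equality for $x\le A$.

*Step 3.* Put $x=Z_k$ and sum over $k<T$. This is justified because $V$ is bounded, $\mathbb E_\infty[T]<\infty$ and (7) holds. Using (7),

$$\frac{V(0)-\mathbb E_\infty[V(Z_T)]}{\mathbb E_\infty[T]}\ge\lambda+\langle G\rangle+\langle(Z-A)^+\rangle-(d-D)\langle(1-Z)^+\rangle.$$

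For the uncensored CuSum algorithm this is an equality, and it reads $V(0)/\zeta=\lambda$. For the given algorithm the left side is at most $V(0)/\zeta$. This proves (2). $\blacksquare$

## Appendix C: Proofs of Theorems 1 and 2

We need two supporting lemmas. The first bounds the curvature of $V$. Put $\theta=q_1/I$.

**Lemma 3.** *There is $\theta_0>0$, independent of $a$, such that*

$$w(e^s)-w(e^{s+u})\ge\theta_0u\qquad\text{whenever }0\le s<s+u<a.$$

*For fixed $s\ge0$ and $u>0$, we also have $\liminf_{a\to\infty}[w(e^s)-w(e^{s+u})]\ge\theta u$.*

*Proof.* Run CuSum statistics from $s$ and $s+u$ on the same data, and put $b=a-s-u$. The upper one stops no later. On $\{N_0=\infty\}$ they stop at $\tau(b+u)$ and $\tau(b)$, so (3) gives the second claim.

The upper one stops strictly earlier if, for some $n$, we have $S_1,\dots,S_{n-1}\in(0,b)$ and $S_n\in[b,b+u)$. A log-concave law has a nondecreasing hazard rate. Therefore

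$$\mathbb P_1(\ell<y+u\mid\ell\ge y)\ge1-e^{-cu}\qquad\text{for all }y\ge0.$$

Summing over $n$, the event has probability at least $(1-e^{-cu})\,\mathbb P_1(\tau(b)<N_0)\ge q_1(1-e^{-cu})$. Subdividing $[s,s+u]$ into short intervals gives the first claim with $\theta_0=cq_1$. $\blacksquare$

Define the Bregman divergence

$$\rho(x,y)=V(x)-V(y)+w(y)(x-y)=\int_y^x\big(w(y)-w(u)\big)\,du\ge0.$$

Then $G_k=\mathbb E_\infty[\rho(Y_{k+1},Z_{k+1})\mid\mathcal F_k,U_{k+1}]$. Write $\hat x=(x\vee1)\wedge A$. Lemma 3 and the inequality $u\ln u-u+1\ge(\sqrt u-1)^2$ give

$$\rho(x,y)\ge\theta_0\int_{\hat y}^{\hat x}\ln\frac u{\hat y}\,du\ge\theta_0\big(\sqrt{\hat x}-\sqrt{\hat y}\big)^2\ge\frac{\theta_0}4(\ln\hat x-\ln\hat y)^2.\tag{8}$$

Under $\mathbb P_\infty$, the unstopped chain $R_k$ regenerates at zero. It converges in law to the distribution $\pi$ given by

$$\pi(\varphi)=q_\infty\,\mathbb E_\infty\Big[\sum_{j<N_0}\varphi(S_j)\Big].$$

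The second lemma shows that an algorithm with small loss has time averages close to $\pi$.

**Lemma 4.** *For every bounded Lipschitz $\varphi$ on $[0,\infty)$, there is a constant $C_\varphi$, independent of $\zeta$, such that every algorithm in Lemma 2 satisfies*

$$|\langle\varphi(W)\rangle-\pi(\varphi)|\le C_\varphi\big(\langle G\rangle^{1/2}+d\,e^{-a/2}\big).$$

*Proof.* In this proof constants may depend on $\varphi$. Let $R_k^s$ be the uncensored statistic started at $s$, and let $P$ be its transition operator under $\mathbb P_\infty$.

Chains started at $s<s'$ stay within $s'-s$ of each other. They have merged by the first time $s'+S_k\le0$, which has mean at most $C(1+s')$. Hence

$$H(s)=\sum_{k\ge0}\mathbb E_\infty[\varphi(R_k^s)-\varphi(R_k^0)]$$

is well defined, solves $H-PH=\varphi-\pi(\varphi)$, and has local Lipschitz constant at most $C(1+s)$. In particular $H(0)=0$ and

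$$|H(s)-H(s')|\le C\,|e^{s/2}-e^{s'/2}|.\tag{9}$$

Let $H_a(s)=H(s\wedge a)$. Then $|H_a|\le Ce^{a/2}$ and $|H-H_a|(s)\le Ce^{s-a/2}$. Since $\mathbb E_\infty[e^{(s+\ell)^+}]\le2e^s$,

$$|H_a(s)-PH_a(s)-\varphi(s)+\pi(\varphi)|\le Ce^{s-a/2}.$$

By (8), (9) and the Cauchy–Schwarz inequality,

$$\big|PH_a(W_k)-\mathbb E_\infty[H_a(W_{k+1})\mid\mathcal F_k,U_{k+1}]\big|\le C\,G_k^{1/2}.$$

Telescoping over $k<T$ therefore gives

$$|\langle\varphi(W)\rangle-\pi(\varphi)|\le C\Big(\frac{e^{a/2}}{\mathbb E_\infty[T]}+\langle G\rangle^{1/2}+e^{-a/2}\langle e^W\rangle\Big).$$

Finally, use $\mathbb E_\infty[T]\ge e^a$ and $1\le\langle e^W\rangle\le d$. $\blacksquare$

We now prove the theorems.

*Step 1: achievability.* For $h=0$, CuSum-DZ reproduces the CuSum algorithm, and Lemma 1 gives $r\le\epsilon_c$. This proves part 1 of Theorem 1.

For the $h$ in Theorem 2, Lemma 1 gives $r\le\epsilon_c-\delta$ and $h\sim\delta/(q_\infty\sigma)$. Hence

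$$\overline\Delta(\epsilon_c-\delta)\le\Gamma(h)\sim K\delta^3.\tag{10}$$

*Step 2: a bound for one slot in any state.* Put $t=\delta/(q_\infty\sigma)$ and $\kappa=\theta t^2/2$. Condition on $(\mathcal F_k,U_{k+1})$, and write $s=W_k$ and $Y=Y_{k+1}=e^{s+\ell}$. Let $\beta_k$ be the conditional $\mathbb P_\infty$-probability of silence in slot $k+1$.

After a transmission $Z_{k+1}=Y$. After silence $Z_{k+1}$ equals a constant $y$, which is arbitrary if $\beta_k=0$. Thus, for any no-send set,

$$\kappa\beta_k-G_k=\mathbb E_\infty[\kappa-\rho(Y,y);\ \text{silence}]\le\Psi(s,y):=\mathbb E_\infty\big[(\kappa-\rho(Y,y))^+\big].$$

Split the last expectation according to $Y\le1$, $1<Y<A$ and $Y\ge A$. Apply (8) and the boundedness of $g$ to the middle part, and Markov's inequality to the last. With $p(s)=\mathbb P_\infty(\ell\le-s)$,

$$\Psi(s,y)\le\kappa p(s)+Ct^3+\kappa e^{s-a}.\tag{11}$$

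*Step 3: a sharp bound in bounded states.* Fix $\bar s>0$, and let $\bar C$ denote constants that may depend on $\bar s$. We claim that for each sufficiently small $t$ and all sufficiently large $a$,

$$\Psi(s,y)\le\kappa p(s)+\frac{\theta t^3}3g(-s)+\bar Ct^{7/2}+\kappa e^{s-a},\tag{12}$$

uniformly in $0\le s\le\bar s+1$ and in $y$. Let $y_0=\exp(t^{3/2})$.

*Case $y>y_0$.* For $x\le1/2$ and small $t$,

$$\rho(x,y)\ge\tfrac12\big(w(1)-w(y_0)\big)\ge\tfrac12\theta_0t^{3/2}>\kappa.$$

So the right side of (11) can be reduced by $\kappa\,\mathbb P_\infty(Y\le1/2)\ge\kappa\,p(\bar s+2)$. For small $t$ this exceeds the term $Ct^3$, and (12) follows.

*Case $y\le y_0$.* The event $Y\le y_0$ contributes at most $\kappa p(s)+Ct^{7/2}$. The event $Y\ge A$ contributes at most $\kappa e^{s-a}$. For $x>y_0$ we have $\rho(x,y)\ge\rho(x,y_0)$. By (8) and the local Lipschitz property of $g$, the remaining part is at most

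$$\big(g(-s)+\bar Ct\big)\int_0^{2\sqrt{\kappa/\theta_0}}\big(\kappa-\rho(y_0e^z,y_0)\big)^+dz.$$

Lemma 3 and Fatou's lemma give $\liminf_{a\to\infty}\rho(y_0e^z,y_0)\ge\theta z^2/2$. The integral does not depend on $s$ or $y$, and its upper limit as $a\to\infty$ is at most

$$\int_0^t\frac\theta2(t^2-z^2)\,dz=\frac{\theta t^3}3.$$

This proves (12).

*Step 4: averaging.* Fix a small $\delta$. Take a sequence $\zeta\to\infty$ and feasible algorithms at rate $\epsilon_c-\delta$ such that $d-D\to\underline\Delta(\epsilon_c-\delta)$. Pass to a subsequence along which the averages below converge.

By (5), (10) and Lemma 2, we have $d=O(a)$ and $\lim\langle G\rangle=O(\delta^3)$. Hence $\langle e^{W-a}\rangle\to0$. For each fixed bounded Lipschitz $\varphi$, Lemma 4 gives

$$\lim\langle\varphi(W)\rangle=\pi(\varphi)+O(\delta^{3/2}).\tag{13}$$

Let $\omega(s)=1\wedge(\bar s+1-s)^+$. Combine (12) with weight $\omega(s)$ and (11) with weight $1-\omega(s)$, and take time averages. We use three facts:

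- the rate constraint gives $\langle\beta\rangle=1-r\ge q_\infty+\delta$;
- stationarity gives $\pi(p)=\pi(\{0\})=q_\infty$;
- equation (6) gives $\pi(g(-\,\cdot))=q_\infty\sigma$.

Applying (13) to $p$, $\omega\,g(-\,\cdot)$ and $1-\omega$, we obtain

$$\begin{aligned}\lim\langle G\rangle&\ge\kappa\delta-\frac{\theta q_\infty\sigma t^3}3-C\delta^3\pi((\bar s,\infty))-\bar C\delta^{7/2}\\&=\frac{\theta\delta^3}{6q_\infty^2\sigma^2}-C\delta^3\pi((\bar s,\infty))-\bar C\delta^{7/2}.\end{aligned}\tag{14}$$

*Step 5: conclusion.* Let $\varphi_0(s)=\mathbb E_\infty[(1-e^{s+\ell})^+]$, which is bounded and Lipschitz. Jensen's inequality gives $\mathbb E_\infty[(1-Z_{k+1})^+\mid\mathcal F_k]\le\varphi_0(W_k)$. Hence $\langle(1-Z)^+\rangle\le1/\zeta+\langle\varphi_0(W)\rangle$. Moreover,

$$\pi(\varphi_0)=q_\infty\mathbb E_\infty\big[1-e^{S_{N_0}}\big]=q_\infty q_1.$$

By (13), $\lim\langle(1-Z)^+\rangle\le q_\infty q_1+O(\delta^{3/2})$. Insert this and (14) into (2). Letting first $\delta\downarrow0$ and then $\bar s\to\infty$ gives

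$$\liminf_{\delta\downarrow0}\frac{\underline\Delta(\epsilon_c-\delta)}{\delta^3}\ge\frac{\theta}{6q_\infty^3q_1\sigma^2}=K.$$

Together with (10), this proves Theorem 2. Part 2 of Theorem 1 follows because $\underline\Delta$ is nonincreasing in $\epsilon$. $\blacksquare$

## Appendix D: Proof of Theorem 3

Lemma 3 and the case $h=0$ of (5) concern only the uncensored CuSum algorithm, so they apply to the network. So does Lemma 2.

*Step 1: reduction to one censored sensor.* Condition on $(\mathcal F_k,U_{k+1})$ and suppose that $s=W_k\le a+1$. Fix a sensor $m$ with no-send set $B$ and silence probability $\beta>0$. Let $\xi$ be its log-likelihood ratio in slot $k+1$, and let $\xi'$ be the sum of the others. With $J=I-I_m$, under $\mathbb P_\infty$ we have $\xi\sim\mathcal N(-I_m,2I_m)$ and $\xi'\sim\mathcal N(-J,2J)$.

Let $\tilde V(x)=\mathbb E_\infty[V(xe^{s+\xi'})]$, a smooth convex function on $(0,\infty)$. Let $\tilde\rho$ be its Bregman divergence, and put $x_B=\mathbb E_\infty[e^\xi\mid B]$. By Jensen's inequality, revealing the other sensors' observations can only decrease the loss. Thus

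$$G_k\ge\mathbb E_\infty[\tilde\rho(e^\xi,x_B);B].$$

By Lemma 3, $V''\ge\theta_0/x$ on $(1,A)$ in the sense of measures. Since $a\ge1$ and $0\le s\le a+1$, the interval $(-s,a-s)$ contains an open unit interval lying in $[-2,1]$. Hence

$$\tilde V''(e^y)\ge\theta_0e^{s-y}\,\mathbb P_1(-s<y+\xi'<a-s)\ge c\exp\Big(-\frac{y^2}{4J}-C|y|\Big).\tag{15}$$

*Step 2: the loss of an arbitrary no-send set.* Let $y_1<y_2<y_3$ be the quartiles of $\xi$ given $B$. Put $E=[y_2,y_3]$ if $\ln x_B\le y_2$, and $E=[y_1,y_2]$ otherwise. Then $\mathbb P_\infty(\xi\in E)\ge\beta/4$. Also, on a subset of $B$ of probability at least $\beta/4$, all of $E$ lies between $\xi$ and $\ln x_B$.

The divergence $\tilde\rho(x,x_B)$ is the integral of $|x-u|\,\tilde V''(u)$ over $u$ between $x$ and $x_B$. For an integer $j$, let $l_j$ be the length of $E\cap[j,j+1]$. By (15),

$$G_k\ge c\,\beta\,l_j^2\exp\Big(-\frac{j^2}{4J}-C|j|\Big).$$

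Let $z_\beta=I_m+2\sqrt{I_m\ln(16/\beta)}$, so that $\mathbb P_\infty(|\xi|>z_\beta)\le\beta/8$. Since $\sum_j(1+j^2)^{-1}<\infty$, some $j$ with $|j|\le z_\beta+1$ satisfies

$$\mathbb P_\infty(\xi\in E\cap[j,j+1])\ge\frac{c\beta}{1+j^2}.$$

Dividing by the maximum of the density of $\xi$ on that cell gives $l_j\ge c\beta\exp(j^2/(4I_m)-C|j|)$. Therefore

$$G_k\ge c\,\beta^3\exp\Big(j^2\Big(\frac1{2I_m}-\frac1{4J}\Big)-C|j|\Big).$$

If $I_m<2J$, that is, $I_m<2I/3$, the exponential is bounded below and $G_k\ge c\beta^3$.

Otherwise $m=1$ and $1+I_m/J=\alpha$. The bound $j^2\le4I_m\ln(16/\beta)+C\sqrt{\ln(16/\beta)}$ then gives

$$G_k\ge c\,\beta^\alpha e^{-C\sqrt{\ln(16/\beta)}}.$$

*Step 3: the lower bound.* Let $\bar\beta_k$ be the mean of the $M$ silence probabilities, so that $\langle\bar\beta\rangle\ge\delta$. If $W_k\le a+1$, apply Step 2 to the sensor with the largest silence probability. If $W_k>a+1$, then $(Z_k-A)^+\ge1$. In either case,

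$$G_k+(Z_k-A)^+\ge c_\delta\big((\bar\beta_k-\delta/2)^+\big)^\alpha.$$

Here $c_\delta=c$ if $I_{\max}<2I/3$, and $c_\delta=c\,e^{-C\sqrt{\ln(1/\delta)}}$ otherwise. Lemma 2 and Jensen's inequality give $d-D\ge c_\delta(\delta/2)^\alpha$, as claimed.

*Step 4: one slot of the two-level algorithm.* Now take $m=1$, and let $\beta=\mathbb P_\infty(\xi\in Q)$ be small. Put $y_Q=\ln\mathbb E_\infty[e^\xi\mid\xi\in Q]$, which lies in $Q$. In state zero, the increment $\bar\ell$ is $y_Q+\xi'$ if $\xi\in Q$, and $\ell=\xi+\xi'$ otherwise. We claim that

$$\big|\mathbb E_\infty[\varphi(\bar\ell)-\varphi(\ell)]\big|\le C\beta^\alpha\quad\text{whenever }|\varphi(x)|\le e^{2x}\mathbf 1_{\{x>0\}}.\tag{16}$$

With $\tilde\varphi(y)=\mathbb E_\infty[\varphi(y+\xi')]$, the expectation in (16) equals $\mathbb E_\infty[\tilde\varphi(y_Q)-\tilde\varphi(\xi);\xi\in Q]$.

*Case $Q=[0,t]$.* Differentiating the Gaussian density shows that $x\mapsto\tilde\varphi(\ln x)$ has second derivative bounded by $C$ on $[1,e]$. Expand it about $e^{y_Q}$. The linear term has conditional mean zero, so the error is at most $C\beta t^2\le C\beta^3$.

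*Case $Q=(-\infty,-z]$.* Put $u=z/(2J)$, which is at least $2$ for large $z$. For $y\le-z$,

$$|\tilde\varphi(y)|\le\mathbb E_\infty\big[e^{u(y+\xi')}\big]\le e^{-z^2/(4J)}.$$

Since $\xi$ has negative mean, $\beta\ge e^{-z^2/(4I_1)}$ for large $z$. The error is therefore at most $2\beta^{1+I_1/J}=2\beta^\alpha$. This proves (16).

*Step 5: run lengths.* Fix a large threshold $a$. For $i\in\{1,\infty\}$, let $\Lambda_i(x)$ and $\bar\Lambda_i(x)$ be the $\mathbb P_i$-mean run lengths from state $x^+$ of the uncensored and two-level algorithms. Both are zero for $x\ge a$.

Let $p_i(x)$ be the probability that the uncensored walk from $x$ reaches $[a,\infty)$ before $(-\infty,0]$. Set $p_i(x)=0$ for $x\le0$ and $p_i(x)=1$ for $x\ge a$. The two algorithms differ only in state zero, so

$$\bar\Lambda_i(x)-\Lambda_i(x)=(1-p_i(x))\big(\bar\Lambda_i(0)-\Lambda_i(0)\big).\tag{17}$$

Subtracting their first-step equations gives

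$$\big(\bar\Lambda_i(0)-\Lambda_i(0)\big)\,\mathbb E_i[p_i(\bar\ell)]=\mathbb E_i[\Lambda_i(\bar\ell)-\Lambda_i(\ell)].\tag{18}$$

The difference $\Lambda_i(0)-\Lambda_i(x)$ is nonnegative and vanishes for $x\le0$. For $x>0$, uniformly in large $a$,

$$\Lambda_1(0)-\Lambda_1(x)\le\mathbb E_1[\tau(x)]\le Ce^x,\qquad \Lambda_\infty(0)-\Lambda_\infty(x)\le p_\infty(x)\Lambda_\infty(0)\le Ce^x.$$

The second bound uses $p_\infty(x)\le e^{x-a}$ and (5).

Both $e^\ell$ and $e^{\bar\ell}$ are likelihood ratios. So, after a change of measure when $i=1$, (16) bounds the right side of (18) by $C\beta^\alpha$ in absolute value.

For small $\beta$ we have $\mathbb E_1[p_1(\bar\ell)]\ge q_1\mathbb P_1(\bar\ell>0)\ge c$. The quantity $1/\mathbb E_\infty[p_\infty(\bar\ell)]$ is the mean number of cycles started from zero, so it is at most $\bar\Lambda_\infty(0)$. Hence (17) and (18) give, for a constant $C_1$,

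$$d\le\sup_x\bar\Lambda_1(x)\le\Lambda_1(0)+C_1\beta^\alpha,\qquad \Lambda_\infty(0)\le(1+C_1\beta^\alpha)\,\bar\Lambda_\infty(0).$$

*Step 6: the upper bound.* Choose $a$ so that $\Lambda_\infty(0)=(1+C_1\beta^\alpha)\zeta$. The ARLFA of the two-level algorithm is then at least $\zeta$. Since $D(\zeta)-I^{-1}\ln\zeta$ converges,

$$d\le D(\zeta)+C\beta^\alpha+o(1)\qquad\text{as }\zeta\to\infty.$$

Under $\mathbb P_\infty$, each cycle saves $\beta$ transmissions on average. Its mean length is at most $C(1+\mathbb E_\infty[\bar\ell^+])$, and $\mathbb E_\infty[\bar\ell^+]\le\mathbb E_\infty[e^{\bar\ell}]=1$. Wald's identity gives $1-r\ge c\beta$. Taking $\beta=\delta/c$ completes the proof. $\blacksquare$

## References

[1] X. Ren, K. H. Johansson, D. Shi and L. Shi, "Quickest change detection in adaptive censoring sensor networks," arXiv:1503.04999.

[2] E. S. Page, "Continuous inspection schemes," *Biometrika*, vol. 41, 1954.

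[3] G. Lorden, "Procedures for reacting to a change in distribution," *Ann. Math. Statist.*, vol. 42, 1971.

[4] G. V. Moustakides, "Optimal stopping times for detecting changes in distributions," *Ann. Statist.*, vol. 14, 1986.

[5] C. Rago, P. Willett and Y. Bar-Shalom, "Censoring sensors: A low-communication-rate scheme for distributed detection," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 32, 1996.

[6] X. Ren, J. Chen, K. H. Johansson and L. Shi, "Quickest change detection with a censoring sensor in the minimax setting," arXiv:1411.3107.

[7] T. Banerjee and V. V. Veeravalli, "Data-efficient quickest change detection in minimax settings," arXiv:1211.3729.

[8] T. Banerjee and V. V. Veeravalli, "Data-efficient minimax quickest change detection in a decentralized system," arXiv:1408.4747.

[9] V. V. Veeravalli, G. Fellouris and G. V. Moustakides, "Quickest change detection with controlled sensing," arXiv:2310.17223.

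[10] P. V. Lubenia and T. Banerjee, "Robust quickest change detection with cost-efficient experiment design and unknown post-change model," arXiv:2610.16055.

[11] G. Fellouris and G. V. Moustakides, "Bandwidth and energy efficient decentralized sequential change detection," arXiv:1210.2029.

[12] Y. Cao, "The first-order value of free covariates in budgeted risk monitoring," arXiv:2611.00576.

[13] Y. Chen, R. S. Blum and B. M. Sadler, "Ordering for communication-efficient quickest change detection in a decomposable graphical model," arXiv:2008.03871.

[14] F. Spitzer, "A combinatorial lemma and its application to probability theory," *Trans. Amer. Math. Soc.*, vol. 82, 1956.

[15] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed. Wiley, 1971.

[16] M. Woodroofe, *Nonlinear Renewal Theory in Sequential Analysis*. SIAM, 1982.

[17] G. Lorden, "On excess over the boundary," *Ann. Math. Statist.*, vol. 41, 1970.

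[18] W. R. Bennett, "Spectra of quantized signals," *Bell Syst. Tech. J.*, vol. 27, 1948.
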